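# THE EXACT PARAMETER RANGE OF A CYCLIC ALGORITHM FOR THE MULTIPLE-SET SPLIT COMMON FIXED-POINT PROBLEM OF DEMICONTRACTIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Hou and Zong proved weak convergence of a cyclic algorithm with a dual variable for averaged operators, assuming that the operators in the first space have constants $s_i\le 1/2$ and that the dual parameter satisfies $0<\lambda\le1$. Under a standard step-size rule, we give a necessary and sufficient condition on $(\lambda;s_1,\dots,s_p)$ for weak convergence on all consistent problems whose operators are demicontractive and obey the demiclosedness principle. The condition involves the least eigenvalue $\delta$ of a periodic Jacobi matrix, settles the critical case $\delta=0$, and can depend on the order of the operators. For averaged operators and periodic step sizes in the usual range, the residual of the last iterate is $o(k^{-1/4})$ if $\delta>0$, and $o(k^{-1/8})$ in the convergent critical cases. The first rate is optimal, and the second is optimal when $\lambda<1$. Without periodicity there need be no rate. Two mixed cyclic and parallel algorithms are also treated.

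**Keywords.** Multiple-set split common fixed-point problem; Averaged operators; Demicontractive operators; Weak convergence; Last-iterate rate.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 90C25.

## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given nonempty closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-set split feasibility problem (MSFP) of Censor et al. [1] asks for
$$x^*\in\bigcap_{i=1}^pC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j. \tag{1.1}$$
It models inverse problems, such as radiation therapy planning, in which both the unknown and its image are constrained. The case $p=r=1$ is due to Censor and Elfving [2]. The basic method for that case is Byrne's CQ algorithm [3],
$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big).$$

Censor and Segal [4] replaced the sets by fixed-point sets of operators $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$. The resulting multiple-set split common fixed-point problem (MSCFP) asks for
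$$x^*\in\bigcap_{i=1}^pF(U_i)\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rF(T_j). \tag{1.2}$$
Let $i(k)$ and $j(k)$ run cyclically through the indices. Wang and Xu [5] proved weak convergence of
$$x_{k+1}=U_{i(k)}\big(x_k-\gamma A^*(I-T_{j(k)})Ax_k\big)$$
for directed operators. Relaxed schemes for demicontractive operators are due to Moudafi [6] and to Tang, Peng and Liu [7]. Mixed cyclic and parallel schemes are due to Tang and Liu [8].

Zhao and Zong [10] brought the dual variable of the primal-dual method of Chen, Huang and Zhang [9] into split feasibility. Zhao, Hou and Zong [11] then proposed, for (1.2),
$$\begin{cases}y_k=x_k-\gamma_kA^*(I-T_{j(k)})Ax_k,\\ v_{k+1}=(I-U_{i(k)})(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases} \tag{1.3}$$
Their main result [11, Theorem 3.2] concerns consistent problems with $s_i$-averaged $U_i$ and $t_j$-averaged $T_j$. It gives weak convergence when the $\gamma_k$ stay in a compact subset of $(0,1/(\max_jt_j\|A\|^2))$ and
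$$\max_is_i\le\tfrac12,\qquad 0<\lambda\le1. \tag{1.4}$$

Self-adaptive and inertial relatives of (1.3), including versions for quasi-nonexpansive operators, are studied under sufficient conditions in [12, 13]. The closest sharp result is that of Li and Yan [14]. They showed that the bound $1$ on the normalized dual parameter of the convex minimization method [9] can be raised to $4/3$ and no further. This corresponds to (1.3) with projections and $p=r=1$. On the quantitative side, Reich and Zalas [15, Theorem 3.2] proved that cyclic projections approach the individual convex sets at the rate $o(k^{-1/4})$.

We show that (1.3) is governed by the number
$$\delta=\min\Big\{\sum_{i=1}^p\Big(\frac1{s_i}-\lambda\Big)\xi_i^2-2|1-\lambda|\sum_{i=1}^p\xi_i\xi_{i+1}\ :\ \sum_{i=1}^p\xi_i^2=1,\ \xi_{p+1}=\xi_1\Big\}. \tag{1.5}$$
The results, for $\lambda>0$, are as follows.

1. Consider consistent problems with demicontractive operators obeying the demiclosedness principle, and step sizes as in (A4) below. The algorithm converges weakly on all of them if and only if $\delta\ge0$, with two exceptions: $\lambda=1=\max_is_i$, and $\lambda>1$ with every $s_i=1/(3\lambda-2)$ (Theorem 3.2). For equal constants $s_i=s$, the condition reads
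$$2-\frac1s\le\lambda<\frac13\Big(2+\frac1s\Big). \tag{1.6}$$
The condition is necessary even for linear operators in the plane if $\lambda\le1$, if $p$ is even, or if the $s_i$ are equal.

2. For averaged operators and periodic steps with $\gamma_kt_{j(k)}\|A\|^2<1$, the residuals of all the operators at $x_k$ are $o(k^{-1/4})$ if $\delta>0$, and $o(k^{-1/8})$ in the convergent cases with $\delta=0$ (Theorem 3.4). The first rate is optimal, and so is the second if $\lambda<1$ (Theorem 3.5).

3. With non-periodic steps, the hypotheses of [11] imply no last-iterate rate (Proposition 3.6).

Section 2 contains definitions and lemmas. Section 3 treats the cyclic algorithm, and Section 4 treats the two mixed algorithms of [11].

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $F(U)$ is the fixed-point set of $U$, and $\rightharpoonup$ denotes weak convergence. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathbf i$ for the imaginary unit. The positive constants $M$ and $c$ may change from line to line.

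**Definition 2.1.** Let $s>0$. An operator $U:H\to H$ is *$s$-averaged* if
$$2s\,\langle (I-U)x-(I-U)y,\,x-y\rangle\ge\|(I-U)x-(I-U)y\|^2 \tag{2.1}$$
for all $x,y\in H$. It is *$s$-quasi-averaged* if $F(U)\neq\emptyset$ and (2.1) holds for all $x\in H$ and $y\in F(U)$.

**Remark 2.2.** An operator is $s$-averaged exactly when it equals $(1-s)I+sN$ with $N$ nonexpansive. As in [16], we allow $s\ge1$. An $s$-quasi-averaged operator is the same as a demicontractive operator with constant $1-1/s$. The value $s=1/2$ gives the directed operators, and $s=1$ gives the quasi-nonexpansive ones.

An operator $B$ is *demiclosed at the origin* if $u_n\rightharpoonup u$ and $Bu_n\to0$ imply $Bu=0$. We use two classical facts; see [17].

**Lemma 2.3.** (i) (Browder) If $N:H\to H$ is nonexpansive, then $I-N$ is demiclosed at the origin. Hence so is $I-U$ for every $s$-averaged $U$.

(ii) (Opial) Let $\emptyset\ne\Gamma\subset H$. If $\lim_k\|x_k-x\|$ exists for every $x\in\Gamma$ and all weak cluster points of $\{x_k\}$ lie in $\Gamma$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.

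Fix $\lambda,s_1,\dots,s_p>0$ and define $\delta$ by (1.5). Extend $\{s_k\}$ to $k\in\mathbb Z$ with period $p$, and put
$$\mu=1-\lambda,\qquad a_k=\frac1{s_k}-\lambda .$$

**Definition 2.4.** The parameters $(\lambda;s_1,\dots,s_p)$ are *admissible* if one of the following holds:

- $\delta>0$;
- $\delta=0$ and $\lambda<1$;
- $\delta=0$, $\lambda>1$, and the $s_i$ are not all equal.

If $\lambda=1$, then $\delta=\min_ia_i$. If every $s_i=s$, then $\delta=1/s-\lambda-2|\mu|$, and admissibility is equivalent to (1.6). In general $\delta\ge\min_ia_i-2|\mu|$, so (1.4) implies $\delta\ge\lambda>0$.

The next lemma is a form of the ground state representation for Jacobi matrices; see, for example, [18].

**Lemma 2.5.** *If $\lambda\ne1$, there is a positive $p$-periodic sequence $\{\phi_k\}$ such that $\psi_k=(\operatorname{sgn}\mu)^k\phi_k$ satisfies*
$$(a_k-\delta)\psi_k=\mu(\psi_{k-1}+\psi_{k+1}). \tag{2.2}$$
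*If $\lambda=1$, put $\psi_k=1$. In both cases define*
$$\kappa_k=\frac{\mu\psi_{k+1}}{\psi_k}+\frac\delta2,\qquad D_k(v,v')=\kappa_k\|v\|^2-2\mu\langle v,v'\rangle+(a_{k+1}-\kappa_{k+1})\|v'\|^2 .$$
*Then, for all $v,v'\in H$,*
$$D_k(v,v')\ge\frac\delta2\big(\|v\|^2+\|v'\|^2\big)+|\mu\psi_k\psi_{k+1}|\,\Big\|\frac{v'}{\psi_{k+1}}-\frac v{\psi_k}\Big\|^2, \tag{2.3}$$
*with equality if $\lambda\neq1$. The sequence $\{\kappa_k\}$ is $p$-periodic, and it is positive for admissible parameters.*

*Proof.* Let $\lambda\ne1$. Replacing each $\xi_i$ by $|\xi_i|$ does not increase the form in (1.5), so there is a nonnegative minimizer $\phi$. Extended periodically, it satisfies
$$(a_k-\delta)\phi_k=|\mu|(\phi_{k-1}+\phi_{k+1}).$$
If one entry vanished, so would its neighbours, and hence all entries. Thus $\phi$ is positive and (2.2) holds. By (2.2),
$$a_{k+1}-\kappa_{k+1}=\frac\delta2+\frac{\mu\psi_k}{\psi_{k+1}}.$$
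Since $\mu\psi_k\psi_{k+1}>0$, expanding the square gives equality in (2.3).

If $\lambda=1$, then (2.3) follows from $a_{k+1}\ge\delta$. The last assertion follows from $\kappa_k=|\mu\psi_{k+1}/\psi_k|+\delta/2$. $\square$

When $\delta=0$, inequality (2.3) controls only the increments of $v_k/\psi_k$. Part (ii) of the following lemma recovers the dual variable itself.

**Lemma 2.6.** *Let $X_k,Y_k,V_k\in H$ satisfy $X_{k+1}=Y_k-\lambda V_{k+1}$ for $k\ge0$, and put*
$$\sigma_k=2\langle Y_k+\mu V_k,V_{k+1}\rangle-\frac{\|V_{k+1}\|^2}{s_{k+1}},\qquad E_k=\|X_k\|^2+\lambda\kappa_k\|V_k\|^2 .$$
*Then*
$$E_k-E_{k+1}=\|X_k\|^2-\|Y_k\|^2+\lambda\sigma_k+\lambda D_k(V_k,V_{k+1}). \tag{2.4}$$
*Suppose further that the parameters are admissible and that, for some $\varepsilon>0$ and all $k$,*
$$\sigma_k\ge0,\qquad \|Y_k\|^2\le\|X_k\|^2-\varepsilon\|X_k-Y_k\|^2. \tag{2.5}$$
*Let $L$ be a positive multiple of $2p$ and put $\Delta_k=E_k-E_{k+2L}$. Then $\{E_k\}$ is nonnegative and nonincreasing, and $\sum_k\Delta_k\le2LE_0$. With $M$ depending only on the parameters, $\varepsilon$ and $L$, the following hold for $k\le l\le k+2L$.*

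(i) *If $\delta>0$, then $\|V_l\|\le M\sqrt{\Delta_k}$.*

(ii) *If $\delta=0$, then $\|V_l-(\psi_l/\psi_k)V_k\|\le M\sqrt{\Delta_k}$ and $\|V_k\|^4\le ME_0\Delta_k$.*

*In particular, $V_k\to0$.*

*Proof.* We have
$$\begin{aligned}\|Y_k\|^2-\|X_{k+1}\|^2&=2\lambda\langle Y_k,V_{k+1}\rangle-\lambda^2\|V_{k+1}\|^2\\&=\lambda\big(\sigma_k+a_{k+1}\|V_{k+1}\|^2-2\mu\langle V_k,V_{k+1}\rangle\big),\end{aligned}$$
which gives (2.4). Under the further hypotheses, (2.3)–(2.5) show that $\{E_k\}$ is nonincreasing, and telescoping gives $\sum_k\Delta_k\le2LE_0$. Summing (2.4) over $k,\dots,k+2L-1$ and using (2.3), we obtain (i) and the first estimate in (ii). We also obtain
$$\sigma_l\le M\Delta_k,\qquad\|X_l-Y_l\|\le M\sqrt{\Delta_k}\qquad(k\le l<k+2L). \tag{2.6}$$

Now let $\delta=0$, so that $\lambda\ne1$. Fix $k$ and put $w=V_k/\psi_k$ and $\eta=\sqrt{E_0\Delta_k}$. Then $\Delta_k\le\eta$, and the vectors $X_l,Y_l,V_l,w$ have norm $O(\sqrt{E_0})$.

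For $k\le l<k+2L$, substitute $V_{l+1}=\psi_{l+1}w+O(\sqrt{\Delta_k})$ in the definition of $\sigma_l$ and divide by $\psi_{l+1}$. By (2.6) and (2.2),
$$2\langle Y_l+\mu V_l,w\rangle=\frac{\psi_{l+1}}{s_{l+1}}\|w\|^2+O(\eta)=(\lambda\psi_{l+1}+\mu\psi_l+\mu\psi_{l+2})\|w\|^2+O(\eta).$$
Since $Y_l+\mu V_l=X_l+\mu\psi_lw+O(\sqrt{\Delta_k})$, it follows that
$$2\langle X_l,w\rangle=(\lambda\psi_{l+1}+\mu\psi_{l+2}-\mu\psi_l)\|w\|^2+O(\eta). \tag{2.7}$$
On the other hand, the recursion gives
$$2\langle X_{l+1}-X_l,w\rangle=-2\lambda\psi_{l+1}\|w\|^2+O(\eta).$$
Compare this with (2.7) at $l$ and $l+1$, and write $h_l=\psi_l+\psi_{l+1}$. For $k\le l\le k+2L-2$ we get
$$\chi_l\|w\|^2=O(\eta),\qquad\text{where}\quad \chi_l=\lambda h_{l+1}+\mu(h_{l+2}-2h_{l+1}+h_l).$$

The sequence $\{\chi_l\}$ has period $2p$ and depends only on the parameters, and the range of $l$ contains a full period. So it suffices to show that $\chi\not\equiv0$. In the following sums, $l$ runs over $2p$ consecutive integers.

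If $\lambda<1$, then $\psi_l>0$ for all $l$, and $\sum\chi_l=\lambda\sum h_l>0$.

If $\lambda>1$, summation by parts gives
$$\sum\chi_lh_{l+1}=\lambda\sum h_l^2+|\mu|\sum(h_{l+1}-h_l)^2 .$$
Hence $\chi\equiv0$ would force $\psi_{l+1}=-\psi_l$ for all $l$. By (2.2), every $a_l$ would then equal $2|\mu|$, so the $s_i$ would all be equal. This contradicts admissibility.

Thus $\|w\|^2\le M\eta$, which completes the proof of (ii). $\square$

Our main counterexamples and lower bounds come from one scalar recursion.

**Lemma 2.7.** *Let $\{\omega_k\}$ be a periodic sequence of nonzero real numbers. For real $\theta\ne0$, define complex sequences by $x_0=1$, $v_0=0$ and*
$$b_k=\Big(\frac1{2s_k}+\frac1{\mathbf i\theta\omega_k}\Big)^{-1},\qquad v_{k+1}=b_{k+1}(x_k+\mu v_k),\qquad x_{k+1}=x_k-\lambda v_{k+1}. \tag{2.8}$$
*There is $M$ such that the following hold for all sufficiently small $|\theta|$ and all $k\ge1$.*

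(i) *$v_k\ne0$ and $|x_k|\ge e^{-Mk\theta^2}$.*

(ii) *If $\lambda\neq1$, $\omega=\psi$ and $\delta=0$, then $|x_k|\ge\frac12e^{-Mk\theta^4}$.*

(iii) *If $\lambda\ne1$, $\omega=\psi$ and $\delta<0$, then $|x_k|\to\infty$ and $|x_k+\mu v_k|\to\infty$.*

*Proof.* All $O$-terms are uniform in $k$. We have $b_k=\mathbf i\theta\omega_k+O(\theta^2)$. If $|v_k|\le|x_k|$, then $v_{k+1}=O(\theta)x_k$ and $x_{k+1}=(1+O(\theta))x_k$. For small $|\theta|$ this gives $|v_{k+1}|\le|x_{k+1}|$, so these estimates hold for all $k$ by induction. Inserting $v_k=O(\theta)x_k$ in (2.8), we obtain
$$v_{k+1}=(\mathbf i\theta\omega_{k+1}+O(\theta^2))x_k,\qquad x_{k+1}=(1-\mathbf i\lambda\theta\omega_{k+1}+O(\theta^2))x_k .$$
Thus $|x_{k+1}|=(1+O(\theta^2))|x_k|$, and (i) follows.

Let $\lambda\ne1$ and $\omega=\psi$. Apply (2.4) with $X_k=Y_k=x_k$ and $V_k=v_k$. Here $\sigma_k=0$, because $\operatorname{Re}(1/b_{k+1})=1/(2s_{k+1})$. Moreover, $E_k=(1+O(\theta^2))|x_k|^2$. For $k\ge1$, both $v_k/\psi_k$ and $v_{k+1}/\psi_{k+1}$ have the form $(\mathbf i\theta+O(\theta^2))x_k$. Equality in (2.3) therefore gives
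$$\frac{E_{k+1}}{E_k}=1-\frac{\lambda\delta}2(\psi_k^2+\psi_{k+1}^2)\big(\theta^2+O(\theta^3)\big)+O(\theta^4).$$
Since $E_1=1+O(\theta^2)$ and $v_k=O(\theta)x_k$, this proves (ii) and (iii). $\square$

## 3. THE CYCLIC ITERATIVE ALGORITHM

We work under the following assumptions.

**(A1)** The solution set $\Gamma$ of (1.2) is nonempty.

**(A2)** Each $U_i$ is $s_i$-quasi-averaged, each $T_j$ is $t_j$-quasi-averaged, and all $I-U_i$ and $I-T_j$ are demiclosed at the origin.

**(A3)** $i(k)=(k\bmod p)+1$ and $j(k)=(k\bmod r)+1$. In particular, $s_{i(k)}=s_{k+1}$.

**Algorithm 3.1** ([11]). Choose $\lambda>0$ and $x_0,v_0\in H_1$. For $k\ge0$, compute
$$\begin{cases}g_k=(I-T_{j(k)})Ax_k,\quad y_k=x_k-\gamma_kA^*g_k,\\ z_k=y_k+\mu v_k,\quad v_{k+1}=(I-U_{i(k)})z_k,\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}$$

The step sizes are subject to the following rule.

**(A4)** For some $\varepsilon\in(0,1)$ and all $k$, we have $\gamma_k\ge\varepsilon$ and $\gamma_kt_{j(k)}\|A^*g_k\|^2\le(1-\varepsilon)\|g_k\|^2$.

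This covers the steps of [11]. It also covers self-adaptive steps of the type used in [19, 12], namely $\gamma_k=\tau_k\|g_k\|^2/(t_{j(k)}\|A^*g_k\|^2)$ with $\tau_k$ in a compact subset of $(0,1)$, and $\gamma_k=1$ if $g_k=0$.

**Theorem 3.2.** *Let $\lambda,s_1,\dots,s_p,t_1,\dots,t_r>0$.*

(a) *Suppose that $(\lambda;s_1,\dots,s_p)$ is admissible and (A1)–(A4) hold. Then the sequence $\{x_k\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$. Moreover, $v_k\to0$ and $x_{k+1}-x_k\to0$.*

(b) *Suppose that $(\lambda;s_1,\dots,s_p)$ is not admissible. Let $H_1=H_2=\mathbb R^2$, $A=I$ and $T_j=I$. Then there are continuous $U_i$ satisfying (A1) and (A2), and a starting point, for which $\{x_k\}$ diverges whatever the step sizes. If $\lambda\le1$, if $p$ is even, or if the $s_i$ are all equal, the $U_i$ can be chosen linear and $s_i$-averaged.*

*Proof.* (a) Let $x^*\in\Gamma$. By (A2), $2t_{j(k)}\langle g_k,Ax_k-Ax^*\rangle\ge\|g_k\|^2$. Expanding the square and using (A4), we get
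$$\|y_k-x^*\|^2\le\|x_k-x^*\|^2-\frac{\varepsilon\gamma_k}{t_{j(k)}}\|g_k\|^2,\qquad\|x_k-y_k\|^2\le\frac{\gamma_k}{t_{j(k)}}\|g_k\|^2. \tag{3.1}$$
Also $2s_{k+1}\langle z_k-x^*,v_{k+1}\rangle\ge\|v_{k+1}\|^2$ by (A2). Hence (2.5) holds for
$$X_k=x_k-x^*,\qquad Y_k=y_k-x^*,\qquad V_k=v_k. \tag{3.2}$$
By Lemma 2.6, $v_k\to0$ and $\{E_k\}$ converges. So $\lim_k\|x_k-x^*\|$ exists.

From (2.4) and (3.1) we have $\sum_k\gamma_k\|g_k\|^2<\infty$. Therefore $g_k$, $x_k-y_k$, $z_k-x_k$ and $x_{k+1}-x_k$ all tend to $0$.

Let $x_{k_n}\rightharpoonup\bar x$ and fix $i$. Choose $l_n\in[k_n,k_n+p)$ with $i(l_n)=i$. Then $z_{l_n}\rightharpoonup\bar x$ and $(I-U_i)z_{l_n}=v_{l_n+1}\to0$, so $\bar x\in F(U_i)$. Similarly, fix $j$ and choose $l_n\in[k_n,k_n+r)$ with $j(l_n)=j$. Then $Ax_{l_n}\rightharpoonup A\bar x$ and $(I-T_j)Ax_{l_n}\to0$, so $A\bar x\in F(T_j)$. Thus $\bar x\in\Gamma$, and Lemma 2.3(ii) applies.

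(b) Here $y_k=x_k$. The following four cases cover all inadmissible parameters. In each of them $\Gamma=\{0\}$.

*Case 1: $\lambda=1$.* Some $s_i$ is at least $1$. Take this $U_i$ to be $-I$ and the others to be $I$. Then $x_{k+p}=-x_k$, which diverges for $x_0\ne0$.

*Case 2: $\lambda>1$ and every $s_i=s$.* Then $s\ge1/(3\lambda-2)$, so $U_i=I-\frac2{3\lambda-2}I$ is $s$-averaged. Substitution shows that $x_k=(-1)^k\lambda$, $v_k=2(-1)^{k+1}$ is an orbit.

*Case 3: $\delta<0$, $\lambda\ne1$, and either $\lambda<1$ or $p$ is even.* Now $\psi$ has period $p$, and so does the sequence $\{b_k\}$ in (2.8) with $\omega=\psi$. Put $U_iz=(1-b_i)z$. This operator is $s_i$-averaged, because
$$\langle b_iz,z\rangle=\operatorname{Re}(1/b_i)\,|b_iz|^2=\frac{|b_iz|^2}{2s_i}.$$
By Lemma 2.7(iii), the orbit starting at $x_0=1$, $v_0=0$ is unbounded for small $|\theta|$.

*Case 4: $\delta<0$, $\lambda>1$ and $p$ is odd.* Choose $s_i'<s_i$ so close to $s_i$ that (1.5) remains negative. Take the sequences of Lemma 2.7(iii) for the constants $s_i'$. With $z_k=x_k+\mu v_k$, they satisfy
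$$2\langle z_k,v_{k+1}\rangle>\frac{|v_{k+1}|^2}{s_{k+1}}\quad(k\ge0),\qquad|x_k|\to\infty,\qquad|z_k|\to\infty. \tag{3.3}$$

For $k\ge1$, regard
$$v_k=\frac{x_{k-1}-x_k}\lambda,\qquad z_k=\frac{(2\lambda-1)x_k+\mu x_{k-1}}\lambda$$
as functions of the sequence $\{x_k\}$. Each $x_k$ enters at most three of the strict inequalities. So there are radii in $(0,1)$ such that (3.3) persists when every $x_k$, $k\ge1$, moves within its radius. As $2\lambda-1\ne0$, we can make these moves successively so that the $z_k$ become pairwise distinct.

By (3.3), $z_k\ne0$ and $v_{k+1}/z_k\in\Omega_{i(k)}$, where
$$\Omega_i=\{b\in\mathbb C:2s_i\operatorname{Re}b>|b|^2\}$$
is the open disc with centre $s_i$ and radius $s_i$. The $z_k$ are distinct and tend to infinity. Hence there are continuous functions $\eta_k:\mathbb C\to[0,1]$ with $\eta_k(z_k)=1$ whose supports are disjoint and locally finite. Put
$$f_i(z)=s_i+\sum_{k:\,i(k)=i}\eta_k(z)\Big(\frac{v_{k+1}}{z_k}-s_i\Big),\qquad U_iz=z-f_i(z)z .$$
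Then $f_i$ is continuous with values in $\Omega_i$. So $U_i$ is continuous and $s_i$-quasi-averaged, with $F(U_i)=\{0\}$. Since $(I-U_{i(k)})z_k=v_{k+1}$, the unbounded sequence $\{x_k\}$ is generated by Algorithm 3.1. $\square$

**Remark 3.3.** (i) A large constant can be offset by its neighbours. If $p=2$, $U_1$ is only quasi-nonexpansive and $U_2$ is directed, the exact range is $2/3\le\lambda<1$.

(ii) The order of the operators matters. Let $\lambda=1/2$. For the constants $(\frac56,\frac12,\frac56,\frac12)$, the form in (1.5) is
$$\tfrac7{10}(\xi_1^2+\xi_3^2)+\tfrac32(\xi_2^2+\xi_4^2)-(\xi_1+\xi_3)(\xi_2+\xi_4).$$
It is positive definite because $\frac7{10}\cdot\frac32>1$. For $(\frac56,\frac56,\frac12,\frac12)$, the form equals $-2/5$ at $\xi=(2,2,1,1)$. Thus the same four linear averaged operators can give convergence in one order and an unbounded orbit in another.

(iii) For constant steps, the bound $\gamma t_j\|A\|^2<1$ cannot be relaxed. Take $A=I$ and $T_j=(1-2t_j)I$, with all other operators equal to $I$. Then $x_{k+r}=(1-2\gamma t_j)x_k$.

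We turn to rates. Define the residual
$$\mathcal R(x)=\sum_{i=1}^p\|x-U_ix\|+\sum_{j=1}^r\|Ax-T_jAx\|,$$
and put $\nu=2$ if $\delta>0$ and $\nu=4$ if $\delta=0$. For $\delta>0$, the passage from the displacement over a cycle to the residual follows the argument of [15, Lemma 3.1 and Theorem 3.2].

**Theorem 3.4.** *Assume the hypotheses of Theorem 3.2(a), and let each $U_i$ be $s_i$-averaged and each $T_j$ be $t_j$-averaged. Let $x^*\in\Gamma$ and $R=\|x_0-x^*\|+\|v_0\|$. Then*
$$\sum_{k\ge0}\mathcal R(x_k)^\nu\le MR^\nu .$$
*If, moreover, $\{\gamma_k\}$ is periodic and $\gamma_kt_{j(k)}\|A\|^2<1$ for all $k$, then*
$$\mathcal R(x_k)\le MR\,k^{-1/(2\nu)}\quad(k\ge1),\qquad \mathcal R(x_k)=o\big(k^{-1/(2\nu)}\big). \tag{3.4}$$
*The constant $M$ depends only on $\lambda$, the $s_i$, the $t_j$, $\|A\|$, $\varepsilon$ and, in (3.4), the period.*

*Proof.* Let $L$ be a common multiple of $2p$, $r$ and the period of $\{\gamma_k\}$, if there is one. Apply Lemma 2.6 to (3.2), noting that $E_0\le MR^2$. Put $\rho_k=\sqrt{\Delta_k}+\|v_k\|$.

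By (2.4) and (3.1), $\|g_l\|+\|x_l-y_l\|\le M\sqrt{\Delta_k}$ for $k\le l<k+L$. By Lemma 2.6, $\|v_l\|\le M\rho_k$ for $k\le l\le k+L$. Hence
$$\|x_l-x_k\|+\|z_l-x_k\|\le M\rho_k\qquad(k\le l<k+L).$$
Every operator is used during these $L$ steps. By (2.1), $I-U_i$ and $I-T_j$ are Lipschitz with constants $2s_i$ and $2t_j$. Together with Lemma 2.6, this gives
$$\mathcal R(x_k)\le M\rho_k,\qquad\rho_k^\nu\le MR^{\nu-2}\Delta_k. \tag{3.5}$$
Summing over $k$ proves the first assertion.

Now let the steps be periodic, and define $d_k\ge0$ by
$$d_k^2=\|x_{k+L}-x_k\|^2+\lambda\kappa_k\|v_{k+L}-v_k\|^2 .$$
Apply (2.4) to the differences $x_{k+L}-x_k$, $y_{k+L}-y_k$ and $v_{k+L}-v_k$. Steps $k$ and $k+L$ use the same operators and the same step size. The corresponding $\sigma_k$ is nonnegative by (2.1). The map $I-\gamma_kA^*(I-T_{j(k)})A$ is nonexpansive by (2.1) and the bound on $\gamma_k$. Thus $\{d_k\}$ is nonincreasing.

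We return to $E_k$ and $\Delta_k$ as defined by (3.2). Since $\kappa_k=\kappa_{k+L}=\kappa_{k+2L}$, the triangle inequality gives $d_k\le2\sqrt{E_0}$ and
$$\Delta_k\le2\sqrt{E_0}\,\big(\sqrt{E_k}-\sqrt{E_{k+2L}}\big)\le4\sqrt{E_0}\,d_k. \tag{3.6}$$
Also $d_k\le M\rho_k$, so $\sum_kd_k^\nu\le MR^\nu$ by (3.5). The $k$-th term of a nonincreasing summable sequence is at most its sum divided by $k$, and is $o(1/k)$. Therefore
$$d_k\le MRk^{-1/\nu},\qquad d_k=o(k^{-1/\nu}). \tag{3.7}$$

If $\delta>0$, then (3.5) and (3.6) give $\rho_k^2\le MRd_k$, and (3.4) follows from (3.7).

Let $\delta=0$ and put $m=\psi_1+\dots+\psi_L$. By Lemma 2.6(ii),
$$x_{k+L}-x_k=-\frac{\lambda m}{\psi_k}v_k+O(\sqrt{\Delta_k}),\qquad v_{k+L}-v_k=O(\sqrt{\Delta_k}).$$
If $m\ne0$, then $\rho_k\le M(d_k+\sqrt{\Delta_k})\le M\sqrt{Rd_k}$, and (3.7) again gives (3.4).

If $m=0$, then $d_k^2\le M\Delta_k$, so (3.7) holds with $2$ in place of $\nu$. By (3.5) and (3.6), $\rho_k^4\le MR^3d_k$, which gives (3.4). $\square$

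Shift operators are a familiar source of lower bounds for averaged iterations; see, for example, [20]. In the next construction the $U_i$ transport the iterate along a shift towards a single coordinate, on which the $T_j$ act.

**Theorem 3.5.** *Suppose that $\delta>0$, or that $\delta=0$ and $\lambda<1$. Let $H_1=H_2=\ell^2$, $A=I$ and $v_0=0$. There are linear $s_i$-averaged $U_i$, linear $t_j$-averaged $T_j$ and $c>0$ such that the following hold for any step sizes.*

(a) *For each $k\ge1$, some unit vector $x_0$ gives $\mathcal R(x_k)\ge ck^{-1/(2\nu)}$.*

(b) *For each positive sequence $\epsilon_k\to0$, some $x_0$ gives $\limsup_k k^{1/(2\nu)}\mathcal R(x_k)/\epsilon_k=\infty$.*

*Proof.* Write $x=(x(0),x(1),\dots)$, let $\{e_n\}_{n\ge0}$ be the standard basis, and let $(Sx)(n)=x(n+1)$. The polynomial
$$q_i(\zeta)=\frac{1-\zeta}{2s_i}+\frac{1+\zeta}{|\psi_i|}$$
has no zero in the closed unit disc, so $q_i(S)$ is invertible. Define
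$$B_i=(I-S)q_i(S)^{-1},\qquad U_i=I-B_i,\qquad T_jx=x-2t_jx(0)e_0 .$$
Clearly $T_j$ is $t_j$-averaged and $0\in\Gamma$. For $x=q_i(S)u$ we have $B_ix=u-Su$ and
$$\langle B_ix,x\rangle=\frac{\|u-Su\|^2}{2s_i}+\frac{\|u\|^2-\|Su\|^2}{|\psi_i|}\ge\frac{\|B_ix\|^2}{2s_i}.$$
So $U_i$ is $s_i$-averaged.

Since $I-S=q_1(S)B_1$, we have $|x(0)-x(1)|\le M\|B_1x\|$. Also $2t_1|x(0)|=\|x-T_1x\|$. Hence
$$|x(1)|\le M\,\mathcal R(x)\qquad(x\in\ell^2). \tag{3.8}$$

Let $\Pi_k(\zeta)$ be the term $x_k$ of the scalar recursion (2.8), with $b_{k+1}$ replaced by $(1-\zeta)/q_{i(k)}(\zeta)$. It is a real rational function without poles in the closed unit disc. Since $S(I-T_j)=0$ and $S$ commutes with every $B_i$, the iterates in $\ell^2$ satisfy $Sx_k=\Pi_k(S)Sx_0$. If $\Pi_k(\zeta)=\sum_n\pi_{k,n}\zeta^n$, this gives
$$x_k(1)=\sum_{n\ge0}\pi_{k,n}\,x_0(n+1).$$
By Parseval's identity, the linear functional $x_0\mapsto x_k(1)$ has squared norm
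$$\frac1{2\pi}\int_{-\pi}^{\pi}|\Pi_k(e^{\mathbf i\tau})|^2\,d\tau .$$

At $\zeta=e^{\mathbf i\tau}$ with $0<|\tau|<\pi$, the coefficient $(1-\zeta)/q_i(\zeta)$ equals the number $b_i$ in (2.8) with $\omega_i=|\psi_i|$ and $\theta=-\tan(\tau/2)$. Use Lemma 2.7(i) if $\delta>0$. If $\delta=0$ and $\lambda<1$, then $\omega=\psi$, and we use Lemma 2.7(ii). In both cases
$$|\Pi_k(e^{\mathbf i\tau})|\ge c\qquad\text{for }0<|\tau|\le ck^{-1/\nu}.$$
So the functional has norm at least $ck^{-1/(2\nu)}$, and (a) follows from (3.8).

The functionals $x_0\mapsto k^{1/(2\nu)}x_k(1)/\epsilon_k$ have unbounded norms. The uniform boundedness principle and (3.8) give (b). $\square$

Periodicity cannot be omitted from (3.4), even under the hypotheses of [11]. The example below uses successive quarter turns through an orthonormal sequence, a device known from [21, 22].

**Proposition 3.6.** *Let $p=r=1$, $\lambda=1$, $H_1=H_2=\ell^2$ and $A=I$. There are linear $\frac12$-averaged operators $U_1,T_1$ and steps $\gamma_k\in\{\frac12,1\}$ with the following property: for each positive sequence $\epsilon_k\to0$, some $x_0$ gives $\limsup_k\mathcal R(x_k)/\epsilon_k=\infty$.*

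*Proof.* Fix a large integer $N$, and put $N_n=2^nN$ and $\theta_n=\pi/(2N_n)$ for $n\ge0$. Let $J_n$ map $e_{n+1}$ to $e_n$, map $e_n$ to $-e_{n+1}$, and annihilate the other basis vectors. Define
$$K_0=\sum_{n\text{ even}}\theta_nJ_n,\qquad K_1=\sum_{n\text{ odd}}\theta_nJ_n,\qquad\Lambda e_n=\theta_ne_n,$$
$$B=K_0-2K_1+81\Lambda^2,\qquad B'=2K_1-2K_0+81\Lambda^2 .$$
The operators $K_0,K_1$ are skew-adjoint and satisfy $\|K_mx\|\le2\|\Lambda x\|$. If $81\theta_0\le1$, then
$$\|Bx\|^2\le81\|\Lambda x\|^2=\langle Bx,x\rangle,$$
and likewise for $B'$. So $U_1=I-B$ and $T_1=I-B'$ are $\frac12$-averaged. A step with $\gamma_k=1$ or $\gamma_k=\frac12$ applies, respectively, the nonexpansive operator
$$G_0=(I-B)(I-B')\qquad\text{or}\qquad G_1=(I-B)(I-\tfrac12B').$$

We have $B+B'=-K_0+162\Lambda^2$ and $B+\frac12B'=-K_1+\frac{243}2\Lambda^2$. Moreover, $B$ and $B'$ are tridiagonal, with entries $O(\theta_n)$ in column $n$. Hence, for $m\equiv n\pmod2$ and every unit vector $x\in\operatorname{span}\{e_n,e_{n+1}\}$,
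$$\|G_mx-e^{\theta_nJ_n}x\|\le M\theta_n^2$$
with an absolute constant $M$. Telescoping over $N_n$ steps gives $\|G_m^{N_n}e_{n+1}-e_n\|\le M\theta_n$. Since $\sum_n\theta_n=\pi/N$, for large $N$ and every $n\ge1$ there is a finite product $W_n$ of $G_0$ and $G_1$ with $\|W_ne_n-e_0\|\le\frac14$.

We choose the steps in blocks. Let $W$ be the product chosen so far. As $\|We_n-e_n\|\to0$, we can pick $n\ge1$ with $\|We_n-e_n\|\le\frac14$ and then append the steps of $W_n$. At the end $k$ of this block, the orbit of $x_0=e_n$ satisfies $\|x_k\|\le1$ and $x_k(0)\ge\frac12$. Thus
$$\|Bx_k\|\ge\langle Bx_k,x_k\rangle\ge\tfrac{81}4\theta_0^2 .$$
So the norms of the linear maps $x_0\mapsto Bx_k$ do not tend to $0$. Apply the uniform boundedness principle to the maps $x_0\mapsto Bx_k/\epsilon_k$. $\square$

Metric projections are $\frac12$-averaged, so Theorem 3.2 applies to the MSFP.

**Corollary 3.7.** *Take $U_i=P_{C_i}$ and $T_j=P_{Q_j}$ in Algorithm 3.1, with steps satisfying (A4) for $t_j=\frac12$. The sequence $\{x_k\}$ converges weakly to a solution, for every consistent MSFP (1.1) and every starting point, if and only if $0<\lambda<\frac43$.*

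*Proof.* Sufficiency is (1.6) with $s=\frac12$. For $\lambda\ge\frac43$, take $C_i=\{0\}\subset\mathbb R$ and $Q_j=H_2$. The map $(x_k,v_k)\mapsto(x_{k+1},v_{k+1})$ is linear, with characteristic polynomial $\zeta^2-2\mu\zeta+\mu$. Its value at $-1$ is $4-3\lambda\le0$, so there is an eigenvalue at most $-1$. Along a corresponding eigenvector, $x_k-x_{k+1}=\lambda v_{k+1}$ does not tend to $0$. $\square$

**Remark 3.8.** Corollary 3.7 extends [11, Corollary 3.3] and shows that the threshold $4/3$ of [14] persists under cyclic control. Two questions are not settled here.

- For odd $p\ge3$, $\lambda>1$ and unequal $s_i$, necessity in Theorem 3.2 is proved for the class (A2), but not for its subclass of averaged operators.
- For $\delta=0$ and $\lambda>1$, we do not claim that the exponent $1/8$ is optimal.

## 4. THE MIXED CYCLIC AND PARALLEL ITERATIVE ALGORITHMS

We keep (A1)–(A3) and replace (A4) by the following assumption.

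**(A5)** The weights $\alpha_k^i,\beta_k^j\ge0$ satisfy $\sum_i\alpha_k^i=\sum_j\beta_k^j=1$, $\liminf_k\alpha_k^i>0$ and $\liminf_k\beta_k^j>0$. For some $\varepsilon\in(0,1)$ and all $k$, we have $\gamma_k\ge\varepsilon$ and $\gamma_k\|A\|^2\max_jt_j\le1-\varepsilon$.

**Algorithm 4.1** (inner cyclic, outer parallel [11]). In Algorithm 3.1, replace the dual update by
$$v_{k+1}=\sum_{i=1}^p\alpha_k^i(I-U_i)z_k .$$

**Theorem 4.2.** *Let $s=\sup_k\sum_i\alpha_k^is_i$. If (A1)–(A3), (A5) and (1.6) hold, then the sequence $\{x_k\}$ of Algorithm 4.1 converges weakly to a point of $\Gamma$. If the weights $\alpha_k^i$ do not depend on $k$ and (1.6) fails, there is a divergent example in $\mathbb R^2$ with linear $s_i$-averaged $U_i$.*

*Proof.* Let $x^*\in\Gamma$. By the Cauchy–Schwarz inequality and (A2),
$$\frac{\|v_{k+1}\|^2}s\le\sum_{i=1}^p\frac{\alpha_k^i}{s_i}\|(I-U_i)z_k\|^2\le2\langle z_k-x^*,v_{k+1}\rangle. \tag{4.1}$$
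The estimates (3.1) are unchanged. So Lemma 2.6 applies to (3.2), with period one and constant $s$.

As in Theorem 3.2, $\lim_k\|x_k-x^*\|$ exists, and $v_k$, $g_k$, $z_k-x_k$ and $x_{k+1}-x_k$ tend to $0$. By (4.1) and (A5), $(I-U_i)z_k\to0$ for every $i$. Demiclosedness now places all weak cluster points in $\Gamma$, as before, and Lemma 2.3(ii) gives weak convergence.

For the converse, let $U$ be the linear $s$-averaged operator given by Theorem 3.2(b) for $p=1$. Then $U_i=I-(s_i/s)(I-U)$ is $s_i$-averaged, and $\sum_i\alpha^iU_i=U$. With $A=I$ and $T_j=I$, Algorithm 4.1 reproduces the divergent orbit. $\square$

**Algorithm 4.3** (inner parallel, outer cyclic [11]). In Algorithm 3.1, replace the definition of $y_k$ by
$$y_k=x_k-\gamma_k\sum_{j=1}^r\beta_k^jA^*(I-T_j)Ax_k .$$

**Theorem 4.4.** *The sequence $\{x_k\}$ of Algorithm 4.3 converges weakly to a point of $\Gamma$, for all data satisfying (A1)–(A3) and (A5) and all starting points, if and only if $(\lambda;s_1,\dots,s_p)$ is admissible.*

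*Proof.* Let the parameters be admissible, let $x^*\in\Gamma$, and put
$$\Sigma_k=\gamma_k\sum_{j=1}^r\frac{\beta_k^j}{t_j}\|(I-T_j)Ax_k\|^2 .$$
Apply (3.1) to each point $x_k-\gamma_kA^*(I-T_j)Ax_k$ and use convexity of $\|\cdot\|^2$. This gives
$$\|y_k-x^*\|^2\le\|x_k-x^*\|^2-\varepsilon\Sigma_k,\qquad\|x_k-y_k\|^2\le\Sigma_k .$$
Hence Lemma 2.6 applies to (3.2), and (2.4) shows that $\Sigma_k\to0$. By (A5), $(I-T_j)Ax_k\to0$ for every $j$. The rest of the proof of Theorem 3.2(a) is unchanged.

Conversely, Algorithms 3.1 and 4.3 coincide when every $T_j=I$, so the examples of Theorem 3.2(b) apply. $\square$

**Remark 4.5.** Theorems 4.2 and 4.4 extend the theorems with the same numbers in [11]. For a consistent MSFP, they give weak convergence of both mixed algorithms under (A5) whenever $0<\lambda<4/3$.

## REFERENCES

[1] Y. Censor, T. Elfving, N. Kopf, T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, Inverse Probl. 21 (2005), 2071-2084.

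[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

[4] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[5] F. Wang, H.K. Xu, Cyclic algorithms for split feasibility problems in Hilbert spaces, Nonlinear Anal. 74 (2011), 4105-4111.

[6] A. Moudafi, The split common fixed-point problem for demicontractive mappings, Inverse Probl. 26 (2010), Article ID 055007.

[7] Y.C. Tang, J.G. Peng, L.W. Liu, A cyclic algorithm for the split common fixed point problem of demicontractive mappings in Hilbert spaces, Math. Model. Anal. 17 (2012), 457-466.

[8] Y.C. Tang, L.W. Liu, Several iterative algorithms for solving the split common fixed point problem of directed operators with applications, Optimization 65 (2016), 53-65.

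[9] P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Probl. 29 (2013), Article ID 025011.

[10] J. Zhao, H. Zong, Iterative algorithms for solving the split feasibility problem in Hilbert spaces, J. Fixed Point Theory Appl. 20 (2018), Article ID 11.

[11] J. Zhao, D. Hou, H. Zong, Several iterative algorithms for solving the multiple-set split common fixed-point problem of averaged operators, J. Nonlinear Funct. Anal. (2019).

[12] J. Zhao, D. Hou, A self-adaptive iterative algorithm for the split common fixed point problems, Numer. Algorithms 82 (2019), 1047-1063.

[13] J. Zhao, H. Wang, N. Zhao, Accelerated cyclic iterative algorithms for the multiple-set split common fixed-point problem of quasi-nonexpansive operators, J. Nonlinear Var. Anal. 7 (2023), 1-22.

[14] Z. Li, M. Yan, A primal-dual algorithm with optimal stepsizes and its application in decentralized consensus optimization, arXiv:1711.06785.

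[15] S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

[16] S. Bartz, M.N. Dao, H.M. Phan, Conical averagedness and convergence analysis of fixed point algorithms, J. Global Optim. 82 (2022), 351-373.

[17] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[18] R.L. Frank, B. Simon, T. Weidl, Eigenvalue bounds for perturbations of Schrödinger operators and Jacobi matrices with regular ground states, Comm. Math. Phys. 282 (2008), 199-208.

[19] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), Article ID 085004.

[20] R. Cominetti, J.A. Soto, J. Vaisman, On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757-772.

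[21] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[22] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271-286.
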